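\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Nonlocal Control of Time-Homogeneous Diffusions: $T^{1/4}$ Stability, a $\sqrt T$ Uniqueness Threshold and Their Sharpness for $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ani\c{t}a and Di Persio proved existence and a maximum principle for a Fokker--Planck control problem on $\R^d$ in which a time-independent control acts on the coefficients through a convolution. We determine how far these results can be improved towards stability, uniqueness and sufficiency when the horizon $T$ is large. The coefficients are assumed to be time-independent, bounded, regular and uniformly elliptic, and the kernel to have summable local $H^1$ norms. No ergodicity is assumed. We prove that the law at time $T$ is Lipschitz in the control, in total variation, with a constant of order $T^{1/4}$, whereas Girsanov-type bounds give $T^{1/2}$. For bounded, normalized state costs, the optimal control is unique and the maximum principle is sufficient once the convexity modulus of the control cost is at least $C\sqrt T$. For every $d\ge2$ and every such kernel, both orders are attained by a family of examples in which only a scalar diffusion coefficient is controlled. With a modulus below $c\sqrt T$, these examples have several optimal controls and a solution of the maximum principle that is far from optimal.
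\end{abstract}

\paragraph{MSC:\\}
49K20; 49K40; 35Q84; 60J35; 60J60; 93E20

\section{Introduction}

A diffusion may return many times to the region in which a permanent control acts. The effect of a small change of the control then accumulates, and the cost functional may become less convex as the horizon grows. We find the largest possible rate of this accumulation for the problem introduced by Ani\c{t}a and Di Persio \cite{ADP}:
$$\underset{u\in\U}{\mathit{Minimize}}\quad J(u)=I(u)+\int_\omega h(u(x))\,dx, \leqno{\bf (P)}$$
where
$$I(u)=\int_0^T\!\!\int_{\R^d}G(t,x)\rho^u(t,x)\,dx\,dt+\int_{\R^d}G_T(x)\rho^u(T,x)\,dx .$$
Here $T\ge1$, the set $\omega\subset\R^d$ is nonempty, open and bounded, $M_0>0$, and
$$\U=\{u\in L^2(\omega):\ 0\le u\le M_0\ \text{a.e.}\}.$$
Controls are extended by zero and act through $Su=K*u$. The state $\rho^u$ is the weak solution in $L^2(0,T;H^1)\cap W^{1,2}(0,T;H^{-1})$ of
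\begin{equation}\label{FP}
\partial_t\rho=A_u^*\rho,\quad \rho(0)=\rho_0,\qquad
A_u=\tfrac12q_{il}(x,Su(x))\partial_i\partial_l+b_i(x,Su(x))\partial_i ,
\end{equation}
with $q=\sigma\sigma^{\top}$ and summation over repeated coordinate indices. Equivalently, $\rho^u(t)$ is the density of $X^u(t)$, where $X^u$ is the diffusion with generator $A_u$ and initial density $\rho_0$.

Our hypotheses are the following.
\begin{itemize}
\item[\bf (H1)] $K\in H^1(\R^d)$, $K\ge0$, $K\not\equiv0$, and $\sum_{j\in\Z^d}\|K\|_{H^1(j+(0,1)^d)}<\infty$.
\item[\bf (H2)] $b(x,s)$ and $\sigma(x,s)$, $x\in\R^d$, $s\ge0$, do not depend on time. The functions $b$, $\partial_sb$, $\partial_s^2b$ are continuous and bounded by $\Lambda$, $\|\sigma\|_{C_b^3}\le\Lambda$, and $q\ge\Lambda^{-1}\mathrm{Id}$.
\item[\bf (H3)] $\rho_0\in L^2(\R^d)$ is a probability density.
\item[\bf (H4)] $G\in L^2((0,T)\times\R^d)$ and $G_T\in H^1(\R^d)$ are nonnegative, and
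$$\int_0^T\|G(t)\|_{L^\infty}\,dt+\|G_T\|_{L^\infty}\le1 .$$
The function $h:[0,M_0]\to[0,\infty)$ is continuous, $h(0)=0$, and $h(s)-\frac\alpha2s^2$ is convex, where $\alpha>0$.
\end{itemize}
Hypothesis (H1) covers nonnegative $C^1$ kernels with compact support and Gaussian kernels. The bound $1$ in (H4) is a normalization for bounded costs, since $J$ may be divided by a constant.

These hypotheses imply those of \cite[Theorem 2.1]{ADP}. By that theorem and its proof, (P) has an optimal control, and
\begin{equation}\label{weakcont}
u_n\rightharpoonup u\ \text{in }\U\quad\Longrightarrow\quad \rho^{u_n}\to\rho^u\ \text{in }C([0,T];L^2).
\end{equation}
For $u\in\U$, let $p^u\in L^2(0,T;H^2)\cap W^{1,2}(0,T;L^2)$ solve $\partial_tp+A_up+G=0$, $p(T)=G_T$. Put
$$A_u'=\tfrac12(\partial_sq_{il})(x,Su(x))\partial_i\partial_l+(\partial_sb_i)(x,Su(x))\partial_i,$$
$$\Gamma^u(x)=\int_0^T\!\!\int_{\R^d}K(x'-x)\,\rho^u(t,x')\,A_u'p^u(t,x')\,dx'\,dt .$$
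Since $K\in L^2$, we have $\Gamma^u\in L^2$.

\medskip\noindent
{\bf Definition.} A control $u\in\U$ is an \emph{extremal} if
$$u(x)=\argmin_{w\in[0,M_0]}\{h(w)+w\,\Gamma^u(x)\}\quad\text{for a.e. }x\in\omega .$$

The maximum principle of \cite{ADP} says that optimal controls are extremals. Uniqueness is raised in the financial section of that paper but is not established, and the $L^2$ estimate behind \eqref{weakcont} grows exponentially with $T$. Under (H1)--(H4), we prove the following, with constants independent of $T$.
\begin{itemize}
\item In every dimension, $\|\rho^u(T)-\rho^v(T)\|_{L^1}\le CT^{1/4}\|u-v\|_{L^2}$. If $\alpha\ge C\sqrt T$, there is exactly one extremal, and it is the unique optimal control (Theorem \ref{thm:unique}).
\item Let $d\ge2$, let $\Lambda$ exceed a dimensional constant, and let $T$ be large. For every kernel as in (H1), there are data for which the order $T^{1/4}$ is attained. For every $\alpha\le c\sqrt T$, there are data with at least two optimal controls, of cost at most $1/10$, and an extremal of cost at least $9/10$ (Theorem \ref{thm:example}).
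\end{itemize}
Sharpness is thus meant in the worst case over the data: the examples depend on $T$, while $K,\omega,M_0$ and $\Lambda$ stay fixed.

\medskip
The closest stability results known to us rest on entropy. When only the drift is perturbed, Girsanov's formula and Pinsker's inequality give a Lipschitz constant of order $\sqrt T$. Differentiating the Girsanov density twice leads to the condition $\alpha\ge CT$. Bogachev, R\"ockner and Shaposhnikov \cite{BRS} extended the entropy bound to time marginals with different diffusion matrices, and Ren and Wang \cite{RW} treated singular initial laws. These bounds integrate the square of the perturbation over time. Localizing the perturbation does not improve their order, since the process may spend a fixed fraction of its time in the perturbed region.

Bounds that are uniform in time are available under further assumptions on the dynamics, see \cite{Mit,Bir}. For invariant distributions of finite chains, O'Cinneide \cite{OC} obtained bounds that do not involve the mixing rate. Theorem \ref{thm:main} below is a bound of the latter kind for the law at a fixed time. It gives the order $T^{m/4}$ for the $m$-th derivative with respect to a summable perturbation of both coefficients. To our knowledge, it is new even for $m=1$ and a compactly supported perturbation of the drift.

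On the control side, the sequel \cite{ADP2} proves existence and a necessary condition for $S=(\mathrm{Id}-\Delta)^{-1}$. Aronna and Tr\"oltzsch \cite{AT} give second-order conditions for local optimality in Fokker--Planck control. Uniqueness under a smallness condition involving the horizon and the control weight is proved for the Liouville equation in \cite{BBFR}. Pighin \cite{Pig} constructs semilinear problems with several minimizers.

Several classical ideas enter the proofs. We use the splitting of Nummelin \cite{Num} and Athreya and Ney \cite{AN}. Our example is a Brownian clock in the sense of \cite{BS}, and the integrals in Lemma \ref{lem:1d} are those that give the effective diffusivity in a tilted periodic potential \cite{Rei}. The non-optimal extremal comes from a mountain pass argument \cite{AR}.

\medskip
Section 2 proves the estimate for the semigroup. Section 3 applies it to problem (P). Section 4 constructs the example, and Section 5 gives two complements and some open questions.

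\section{Sensitivity of the transition semigroup}

For $j\in\Z^d$, let $B_j$ be the ball with centre $j$ and radius $2\sqrt d$. We write $\frac12B_j$ and $3B_j$ for its concentric dilates. Consider real operators $a_{il}\partial_i\partial_l+a_i\partial_i$ with $(a_{il})$ symmetric. Let $\mathcal A_\kappa$ be the convex set of those for which
$$(a_{il})\ge\kappa^{-1}\mathrm{Id},\qquad \|(a_{il})\|_{W^{1,\infty}}+\|(a_i)\|_{L^\infty}\le\kappa .$$
For an operator $V$ of the same form, not necessarily elliptic, put
$$v_j=\|(a_{il})\|_{W^{1,\infty}(B_j)}+\|(a_i)\|_{L^\infty(B_j)},\qquad \|V\|_*=\sum_{j\in\Z^d}v_j .$$
Using a partition of unity $(\chi_j)$ subordinate to $(\frac12B_j)$, we write $V=\sum_jV_j$ with $V_j=\chi_jV$.

Fix $A\in\mathcal A_\kappa$ and $V$ with $\|V\|_*\le1$. In this section, constants depend only on $d$, $\kappa$ and the orders of differentiation. For a small $\theta_0>0$ and $|\theta|\le\theta_0$, the operator $A^\theta=A+\theta V$ lies in $\mathcal A_{2\kappa}$. Let $P_t^\theta$ be its Markov semigroup and $\mathsf k_t^\theta(x,y)>0$ its transition density. We omit $\theta$ when it is fixed, and $\|\cdot\|$ denotes the operator norm on $L^\infty$.

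We use three known facts.
\begin{itemize}
\item[\bf (F1)] A uniformly elliptic divergence form operator with complex bounded Lipschitz principal coefficients and bounded lower order coefficients has a continuous heat kernel. For $0<t\le4$ this kernel is bounded by $Ct^{-d/2}e^{-c|x-y|^2/t}$, where the constants depend only on $d$, the ellipticity and the norms of the coefficients \cite{Aus,AMT}.
\item[\bf (F2)] We have $\mathsf k_1(x,y)\ge c$ on $B_j\times B_j$. Every nonnegative solution of the forward equation on $(0,\infty)\times\R^d$ satisfies the Harnack inequality \cite{Aro,AS}
$$\sup_{[n,n+1]\times3B_j}\rho\le C\inf_{B_j}\rho(n+2,\cdot),\qquad n\ge1 .$$
\item[\bf (F3)] For $z$ in a bounded subset of $\mathbb C$,
$$\|\psi\|_{H^2(\frac12B_j)}\le C\big(\|(A^\theta-z)\psi\|_{L^2(B_j)}+\|\psi\|_{L^1(B_j)}\big).$$
This is the interior estimate \cite[Theorem 9.11]{GT}, with the last norm lowered from $L^2$ to $L^1$ by the usual interpolation on nested balls.
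\end{itemize}

Apply (F1) to $(1+\theta')(A+\theta V)$ with small complex $\theta,\theta'$. Its semigroup on $L^2$ is holomorphic in these parameters \cite[Chapters VII and IX]{Kato}. So is the kernel, which is a bounded pointwise limit of its local averages. After decreasing $\theta_0$, Cauchy's inequalities give
\begin{equation}\label{gauss}
|t^k\partial_t^k\partial_\theta^m\mathsf k_t^\theta(x,y)|\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad 0<t\le3,\quad|\theta|\le\theta_0 .
\end{equation}
Since $P_t^\theta$ is a product of $\lceil t\rceil$ contractions to which \eqref{gauss} applies, Leibniz's rule yields the crude bound
\begin{equation}\label{crude}
\|\partial_\theta^mP_t^\theta\|\le C(1+t)^m .
\end{equation}

By \eqref{gauss}, $P_1$ maps $L^2$ into $L^\infty$, and the $P_t$ are uniformly bounded on $\mathcal E=L^2+L^\infty$. For $\re z>0$, let $R_z=\int_0^\infty e^{-zt}P_t\,dt$. If $f\in\mathcal E$, then $R_zf\in H^2_{loc}$ and $(z-A^\theta)R_zf=f$. By (F3), $VR_z:\mathcal E\to L^2$ is bounded. Moreover,
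$$R_z^{\theta'}-R_z^\theta=(\theta'-\theta)R_z^{\theta'}VR_z^\theta .$$
Indeed, for large $\re z$ these statements are standard on $L^2$, where all the generators have domain $H^2$. They pass to bounded $f$ by truncation and (F3). They extend to $\re z>0$ through $R_z=R_{z_0}(1+(z_0-z)R_z)$ and analytic continuation. Consequently,
\begin{equation}\label{dyson}
\partial_\theta^mR_z^\theta=m!\,R_z^\theta(VR_z^\theta)^m .
\end{equation}

The first lemma shows that, at time $T$, only temporal frequencies up to about $T^{-1/2}$ matter. Time regularity of this order is familiar for discrete semigroups, see \cite{Dun}.

\begin{lemma}\label{lem:time}
For $k\ge1$ and $t\ge1/2$, we have $\|\partial_t^kP_t\|\le Ct^{-k/2}$.
\end{lemma}

\begin{proof}
Fix $x,y$ and let $\phi(t)=\mathsf k_t(x,y)$. On $[1/2,3]$ we have $|\phi'|,|\phi''|\le M:=Ce^{-c|x-y|^2}$. For $s\in[1,2]$, Taylor's formula gives
$$0\le\phi\Big(s-\frac{\phi'(s)}{2M}\Big)\le\phi(s)-\frac{3\phi'(s)^2}{8M}.$$
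Hence $\int(\partial_s\mathsf k_s)^2/\mathsf k_s\,dy\le C$. Also $\int\partial_s\mathsf k_s\,dy=0$.

For $t\ge1$, write $t=ns$ with $n=\lfloor t\rfloor$. Differentiating $P_{ns}=(P_s)^n$ in $s$, we obtain
$$n\,\partial_tP_tg(x)=\E_x\Big[g(X_{ns})\sum_{r=1}^n(\partial_s\log\mathsf k_s)(X_{(r-1)s},X_{rs})\Big].$$
The summands are martingale differences with bounded variances, so $\|P_t'\|\le Ct^{-1/2}$. For $t\le1$, \eqref{gauss} gives $\|P_t'\|\le C/t$. The lemma follows from $\partial_t^kP_t=(P'_{t/k})^k$.
\end{proof}

We now attach a renewal structure to each ball. Fix $j$ and let $\nu_j$ be the normalized Lebesgue measure on $B_j$. By (F2), there is a constant $\varepsilon\in(0,1/2)$ such that
$$Qf=P_1f-\varepsilon\,\nu_j(f)\,1_{B_j}$$
is a positive operator. Put $Q_t=Q^{\lfloor t\rfloor}P_{t-\lfloor t\rfloor}$ and $\widehat Q_z=\int_0^\infty e^{-zt}Q_t\,dt$.

Define the law of the regeneration time $\tau\in\{1,2,\dots,\infty\}$ by $\PP_x(\tau>t)=Q_t1(x)$. Thus $\PP_x(\tau=n+1)=\varepsilon Q^n1_{B_j}(x)$. We write $\PP$ and $\E$ when $x$ is distributed according to $\nu_j$, and we set $e^{-z\infty}=0$. Note that $\PP(\tau=1)=\varepsilon$. Telescoping $P_1^n-Q^n$ gives
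\begin{equation}\label{renewal}
P_tf(x)=Q_tf(x)+\sum_{1\le n\le t}\PP_x(\tau=n)\,\nu_j(P_{t-n}f).
\end{equation}
With $\Phi_j(z)=\E[1-e^{-z\tau}]$, the Laplace transform of \eqref{renewal} reads
\begin{equation}\label{laplace}
R_zf(x)=\widehat Q_zf(x)+\nu_j(R_zf)\,\E_xe^{-z\tau},\qquad \Phi_j(z)\,\nu_j(R_zf)=\nu_j(\widehat Q_zf).
\end{equation}
For $0<\lambda\le\Omega\le1$ and real $\xi$, we have the elementary inequalities
\begin{equation}\label{elem}
\frac\lambda2\le\frac12\E\min(1,\lambda\tau)\le\Phi_j(\lambda)\le\Phi_j(\Omega)\le\frac\Omega\lambda\Phi_j(\lambda),\qquad \re\Phi_j(\lambda+\ii\xi)\ge\Phi_j(\lambda).
\end{equation}
From now on, $\mu$ is a real function with $\|\mu\|_{L^1}+\|\mu\|_{L^2}\le1$, and $\mu_t=P_t^*\mu$.

\begin{lemma}\label{lem:occ}
For $0<r\le1$ and $s\ge0$,
$$\int_0^\infty e^{-rt}\|\mu_{s+t}\|_{L^2(B_j)}\,dt\le\frac C{\Phi_j(r)} .$$
Moreover, $\Phi_{j'}(r)\le C\Phi_j(r)$ whenever $B_j\cap B_{j'}\ne\emptyset$.
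\end{lemma}

\begin{proof}
Let $U_j=\varepsilon\sum_{n\ge0}e^{-r(n+1)}P_n1_{B_j}$. By \eqref{renewal}, $U_j(x)=(1+\nu_j(U_j))\,\E_xe^{-r\tau}$. Integrating against $\nu_j$, we find
\begin{equation}\label{U}
U_j\le1+\nu_j(U_j)=1/\Phi_j(r).
\end{equation}
We may assume $\mu\ge0$. By \eqref{gauss}, $\sup_t\|\mu_t\|_{L^2}\le C$. This takes care of $t\le1$, because $\Phi_j(r)\le1$. For $t\in[n,n+1]$ with $n\ge1$, (F2) gives $\|\mu_{s+t}\|_{L^2(B_j)}\le C\langle\mu_s,P_{n+2}1_{B_j}\rangle$. Summing over $n$ and using \eqref{U} proves the first claim.

If the two balls meet, then $B_j\subset3B_{j'}$. So (F2) gives $\nu_j(P_n1_{B_j})\le C\nu_j(P_{n+2}1_{B_{j'}})$ for $n\ge1$. Therefore $1/\Phi_j(r)\le C+C\nu_j(U_{j'})\le C/\Phi_{j'}(r)$.
\end{proof}

In the next two lemmas, $0<\lambda\le\Omega\le1$ and $z=\lambda+\ii\xi$ with $|\xi|\le\Omega$. The key observation is that the contributions of the short cycles to $\Phi_j(z)$ all have nearly the same argument, so that they cannot cancel one another.

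\begin{lemma}\label{lem:key}
For every $f\in\mathcal E$,
\begin{equation}\label{key}
\|V_jR_zf\|_{L^2}\le Cv_j\Big[\|f\|_{L^2(B_j)}+\nu_j(|\widehat Q_zf|)+\sqrt{\Phi_j(\Omega)\re\Phi_j(z)}\;|\nu_j(R_zf)|\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=1-e^{-z\tau}$ and $F=\{\tau\le1/(4\Omega)\}$. On $F$ we have $|z\tau|\le1/2$, hence $|\zeta-z\tau|\le|z|\tau/4$. It follows that
$$\E[|\zeta|;F]\le\tfrac54|z|\,\E[\tau;F]\le\tfrac53\big|\E[\zeta;F]\big|\le\tfrac53\big(|\Phi_j(z)|+\E[|\zeta|;F^c]\big).$$
Furthermore, $|\zeta|^2\le2\re\zeta$, and $\PP(F^c)\le8\Phi_j(\Omega)$ by \eqref{elem}. The Cauchy--Schwarz inequality on $F^c$ now gives
\begin{equation}\label{zeta}
\E|\zeta|\le C|\Phi_j(z)|+C\sqrt{\Phi_j(\Omega)\re\Phi_j(z)} .
\end{equation}
Since $|z|\le\sqrt2$ and $\PP(\tau=1)=\varepsilon$, we also have $|z|\le C|1-e^{-z}|\le C\,\E|\zeta|$.

Put $\psi_0=\nu_j(R_zf)$ and $\psi=R_zf-\psi_0$. Then $(A^\theta-z)\psi=z\psi_0-f$, and $\psi(x)=\widehat Q_zf(x)-\psi_0\E_x\zeta$ by \eqref{laplace}. As $V_j$ annihilates constants, (F3) yields
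$$\|V_jR_zf\|_{L^2}\le Cv_j\big[\|f\|_{L^2(B_j)}+\nu_j(|\widehat Q_zf|)+|\psi_0|\,\E|\zeta|\big].$$
Insert \eqref{zeta} and use $\Phi_j(z)\psi_0=\nu_j(\widehat Q_zf)$.
\end{proof}

\begin{lemma}\label{lem:freq}
If $m\ge1$ and $\|g\|_{L^\infty}\le1$, then
$$\int_{-\Omega}^\Omega\big|\langle\mu,R_z(VR_z)^mg\rangle\big|\,d\xi\le C(\Omega/\lambda)^{m/2}.$$
\end{lemma}

\begin{proof}
Set $w_j=\sqrt{\Phi_j(\lambda)\Phi_j(\Omega)}$ and $\widehat\mu_z=\int_0^\infty e^{-zt}\mu_t\,dt$. We shall prove that
\begin{align}
\int_{-\Omega}^\Omega\|\widehat\mu_z\|^2_{L^2(B_j)}\,d\xi&\le C\,\Omega/w_j^2,\label{first}\\
\int_{-\Omega}^\Omega\|V_jR_zg\|^2_{L^2}\,d\xi&\le Cv_j^2\,w_j^2/\lambda,\label{last}\\
\|V_jR_zf\|_{L^2}&\le Cv_j\sqrt{\Omega/\lambda}\;\frac{w_j}{w_{j'}}\,\|f\|_{L^2}\quad\text{if }f\text{ is supported in }B_{j'}.\label{middle}
\end{align}
These estimates imply the lemma, because the weights cancel:
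\begin{align*}
\int_{-\Omega}^\Omega|\langle\mu,R_zV_{j_1}R_z\cdots V_{j_m}R_zg\rangle|\,d\xi
&\le Cv_{j_1}\cdots v_{j_m}\,\frac{\sqrt\Omega}{w_{j_1}}\,\prod_{r=1}^{m-1}\Big(\sqrt{\frac\Omega\lambda}\,\frac{w_{j_r}}{w_{j_{r+1}}}\Big)\,\frac{w_{j_m}}{\sqrt\lambda}\\
&=Cv_{j_1}\cdots v_{j_m}(\Omega/\lambda)^{m/2},
\end{align*}
and $\sum_jv_j\le1$.

For an integrable function $\phi$ on $\R$ with values in a Hilbert space, we have
\begin{equation}\label{planch}
\int_{-\Omega}^\Omega|\widehat\phi(\xi)|^2\,d\xi\le C\,\Omega\Big(\int_\R|\phi|\Big)\Big(\sup_s\int_s^{s+1/\Omega}|\phi|\Big).
\end{equation}
Indeed, the Fourier transform of $s\mapsto\Omega\int_s^{s+1/\Omega}\phi$ has norm at least $|\widehat\phi|/2$ on $[-\Omega,\Omega]$. Apply Plancherel's theorem to this function, and bound its squared $L^2$ norm by the product of its $L^1$ and $L^\infty$ norms.

\smallskip\noindent\emph{Proof of \eqref{first}.} Take $\phi(t)=1_{t>0}\,e^{-\lambda t}\mu_t|_{B_j}$ in \eqref{planch}, and use Lemma \ref{lem:occ} with $r=\lambda$ and with $r=\Omega$.

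\smallskip\noindent\emph{Proof of \eqref{last}.} We integrate the squares of the three terms in \eqref{key}, with $f=g$. The first contributes at most $C\Omega\le Cw_j^2/\lambda$, by \eqref{elem}.

For the second, note that $|Q_tg(x)|\le\PP_x(\tau>t)$. Thus \eqref{planch} gives
$$\int_{-\Omega}^\Omega|\widehat Q_zg(x)|^2\,d\xi\le\frac C\lambda\,\E_x[1-e^{-\lambda\tau}]\;\E_x\min(1,\Omega\tau).$$
By the Minkowski and Cauchy--Schwarz inequalities in $x$, and by \eqref{elem}, the second term contributes at most $Cw_j^2/\lambda$.

For the third, \eqref{laplace} and Parseval's identity give
\begin{align*}
\int_\R\re\Phi_j(z)\,|\nu_j(R_zg)|^2\,d\xi&=\re\int_\R\nu_j(\widehat Q_zg)\,\overline{\nu_j(R_zg)}\,d\xi\\
&\le2\pi\int_0^\infty e^{-2\lambda t}|\nu_j(Q_tg)|\,|\nu_j(P_tg)|\,dt\le\frac{2\pi\Phi_j(\lambda)}\lambda .
\end{align*}
The integrand on the left is nonnegative, so this term also contributes at most $Cw_j^2/\lambda$.

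\smallskip\noindent\emph{Proof of \eqref{middle}.} Apply Lemma \ref{lem:occ} on $B_{j'}$ to a fixed multiple of the density of $\nu_j$. Together with \eqref{laplace}, it gives
$$\nu_j(|\widehat Q_zf|)\le\nu_j(\widehat Q_\lambda|f|)=\Phi_j(\lambda)\,\nu_j(R_\lambda|f|)\le C\,\frac{\Phi_j(\lambda)}{\Phi_{j'}(\lambda)}\|f\|_{L^2}.$$
The term $\|f\|_{L^2(B_j)}$ vanishes unless the two balls meet. It therefore obeys the same bound, by the second claim of Lemma \ref{lem:occ}. By \eqref{laplace} and \eqref{elem}, the third term in \eqref{key} is at most $\sqrt{\Phi_j(\Omega)/\Phi_j(\lambda)}\;\nu_j(|\widehat Q_zf|)$. Hence all three terms are at most $Cw_j\|f\|_{L^2}/\Phi_{j'}(\lambda)$. Finally, $1/\Phi_{j'}(\lambda)\le\sqrt{\Omega/\lambda}\,/w_{j'}$ by \eqref{elem}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\mathcal A_\kappa$, $\|V\|_*<\infty$ and $m\ge1$. Then, for all $t>0$,
$$\Big\|\frac{\partial^m}{\partial\theta^m}\Big|_{\theta=0}e^{t(A+\theta V)}\Big\|_{L^\infty\to L^\infty}\le C(d,\kappa,m)\,(1+t)^{m/4}\,\|V\|_*^m .$$
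\end{theorem}

\begin{proof}
By homogeneity we may assume $\|V\|_*=1$. Let $\|g\|_{L^\infty}\le1$ and $T\ge1$. It suffices to show that
\begin{equation}\label{goal}
\big|\partial_\theta^m\langle\mu,P_T^\theta g\rangle\big|\le CT^{m/4}\quad\text{at }\theta=0 .
\end{equation}
Indeed, \eqref{crude} covers $t\le2$. For $t>2$ we apply Leibniz's rule to $P_t^\theta g(x)=\langle\mathsf k_1^\theta(x,\cdot),P_{t-1}^\theta g\rangle$, noting that the $\theta$-derivatives of $\mathsf k_1^\theta(x,\cdot)$ are bounded in $L^1\cap L^2$.

Put $\lambda=1/T$ and $F_\theta(t)=1_{t>0}\,e^{-\lambda t}\langle\mu,P_t^\theta g\rangle$. Choose a Schwartz function $\gamma$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. For $T^{-1/2}\le\Omega\le1$, define
$$E_\Omega(\theta)=\int_\R\Omega\gamma(\Omega s)F_\theta(T-s)\,ds=\frac1{2\pi}\int_{-\Omega}^\Omega\widehat\gamma(\xi/\Omega)\,e^{\ii\xi T}\langle\mu,R^\theta_{\lambda+\ii\xi}g\rangle\,d\xi .$$
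By \eqref{dyson} and Lemma \ref{lem:freq},
\begin{equation}\label{high}
|E_\Omega^{(m+1)}(\theta)|\le C(\Omega T)^{(m+1)/2},\qquad|\theta|\le\theta_0 .
\end{equation}

Let $k=2m(m+1)$. By Lemma \ref{lem:time}, $|\partial_t^rF_\theta(t)|\le CT^{-r/2}$ for $t\ge T/2$ and $r\le k$. So $F_\theta(T-s)$ differs from its Taylor polynomial of degree $k-1$ in $s$ by at most $C(|s|/\sqrt T)^k$ when $|s|\le T/2$. The same bound holds for $|s|>T/2$, because then $|s|/\sqrt T\ge1/2$ and $|F_\theta|\le1$. All moments of $\gamma$ of positive order vanish, and hence
\begin{equation}\label{low}
|E_\Omega(\theta)-F_\theta(T)|\le C(\Omega\sqrt T)^{-k},\qquad|\theta|\le\theta_0 .
\end{equation}

Let $\Omega_n=2^nT^{-1/2}$, and choose $n_0\ge0$ with $1/2<\Omega_{n_0}\le1$. Write
$$F_\theta(T)=E_{\Omega_0}(\theta)+\sum_{n=0}^{n_0}D_n(\theta),$$
where $D_n=E_{\Omega_{n+1}}-E_{\Omega_n}$ for $n<n_0$, and $D_{n_0}(\theta)=F_\theta(T)-E_{\Omega_{n_0}}(\theta)$. Lemma \ref{lem:freq} gives $|E_{\Omega_0}^{(m)}(0)|\le CT^{m/4}$. To the other terms we apply the Landau--Kolmogorov inequality on $[-\theta_0,\theta_0]$:
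$$|D^{(m)}(0)|\le C\|D\|_\infty^{\frac1{m+1}}\|D^{(m+1)}\|_\infty^{\frac m{m+1}}+C\|D\|_\infty .$$
For $n<n_0$, \eqref{high} and \eqref{low} yield
$$|D_n^{(m)}(0)|\le C\,2^{-2mn}(2^n\sqrt T)^{m/2}=C\,2^{-3mn/2}\,T^{m/4}.$$
For $n=n_0$, we have $\|D_{n_0}\|_\infty\le CT^{-m(m+1)}$ by \eqref{low}, and $\|D_{n_0}^{(m+1)}\|_\infty\le CT^{m+1}$ by \eqref{crude}. Thus $|D_{n_0}^{(m)}(0)|\le C$. Summing over $n$ proves \eqref{goal}.
\end{proof}

\section{Uniqueness and sufficiency of the maximum principle}

In this section (H1)--(H4) hold, and constants depend only on $d,K,\omega,M_0$ and $\Lambda$. The Cauchy--Schwarz inequality and the boundedness of $\omega$ give, for $v\in L^2(\omega)$,
\begin{equation}\label{S}
\sum_j\|Sv\|_{W^{1,\infty}(B_j)}\le C\sum_j\|K\|_{H^1(B_j-\omega)}\|v\|_{L^2}\le C\|v\|_{L^2}.
\end{equation}
In particular, all the operators $A_u$, $u\in\U$, belong to one class $\mathcal A_\kappa$. Taylor's formula in $s$ and (H2) then give, for $u,v\in\U$,
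\begin{equation}\label{AuAv}
\|A_v-A_u\|_*\le C\|v-u\|_{L^2},\qquad\|A_v-A_u-S(v-u)\,A_u'\|_*\le C\|v-u\|_{L^2}^2 .
\end{equation}

\begin{lemma}\label{lem:taylor}
There is a constant $C_0$ such that, for all $u,v\in\U$,
\begin{equation}\label{taylor}
\Big|I(v)-I(u)-\int_\omega\Gamma^u(v-u)\,dx\Big|\le C_0\sqrt T\,\|v-u\|_{L^2}^2 .
\end{equation}
Every local minimizer of $J$ on $\U$, for the $L^2$ norm, is an extremal. If $u_n\rightharpoonup u$ in $\U$, then $\Gamma^{u_n}\to\Gamma^u$ in $L^2$.
\end{lemma}

\begin{proof}
For an operator $A$, let $\mathcal I(A)=\int_0^T\langle\rho_0,e^{tA}G(t)\rangle\,dt+\langle\rho_0,e^{TA}G_T\rangle$, so that $I(u)=\mathcal I(A_u)$. By Theorem \ref{thm:main} and (H4), at each point of $\mathcal A_\kappa$ the $m$-th derivative of $\mathcal I$ in the direction $V$ is bounded by $CT^{m/4}\|V\|_*^m$.

Let $\rho_\theta$ be the state associated with $A_u+\theta V$. Testing its equation with $p^u$ gives
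$$\mathcal I(A_u+\theta V)-\mathcal I(A_u)=\theta\int_0^T\langle\rho_\theta,Vp^u\rangle\,dt .$$
By \eqref{gauss}, $\rho_\theta\to\rho^u$ in $C([0,T];L^2)$ as $\theta\to0$. Hence the first derivative at $A_u$ is the linear form $V\mapsto\int_0^T\langle\rho^u,Vp^u\rangle\,dt$. At $V=S(v-u)A_u'$ it equals $\int_\omega\Gamma^u(v-u)\,dx$. Taylor's formula along the segment $[A_u,A_v]\subset\mathcal A_\kappa$, together with \eqref{AuAv}, proves \eqref{taylor}.

Let $u$ be a local minimizer. Compare it with $u+r(v-u)$ and let $r\downarrow0$. By \eqref{taylor} and the convexity of $h$,
$$\int_\omega[\Gamma^u(v-u)+h(v)-h(u)]\,dx\ge0\quad\text{for all }v\in\U .$$
Taking for $v$ the pointwise minimizer shows that $u$ is an extremal.

Finally, let $u_n\rightharpoonup u$. Then $Su_n\to Su$ pointwise, so $(A_{u_n}-A_u)p^u\to0$ in $L^2((0,T)\times\R^d)$ by dominated convergence. The parabolic $H^2$ estimate, which is uniform on $\mathcal A_\kappa$, gives $p^{u_n}\to p^u$ in $L^2(0,T;H^2)$. With \eqref{weakcont}, this implies $\rho^{u_n}A'_{u_n}p^{u_n}\to\rho^uA_u'p^u$ in $L^1$. Since $K\in L^2$, the last claim follows.
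\end{proof}

\begin{theorem}\label{thm:unique}
Assume \textup{(H1)--(H4)}, in any dimension $d\ge1$.
\begin{itemize}
\item[\rm(i)] For $u,v\in\U$ and $0\le t\le T$,
$$\|\rho^u(t)-\rho^v(t)\|_{L^1}\le C(1+t)^{1/4}\|u-v\|_{L^2}.$$
\item[\rm(ii)] If $\alpha\ge4C_0\sqrt T$, then \textup{(P)} has exactly one extremal $u^*$. It is the unique optimal control, and
$$J(v)\ge J(u^*)+\frac\alpha4\|v-u^*\|_{L^2}^2\quad\text{for all }v\in\U .$$
\end{itemize}
\end{theorem}

\begin{proof}
For (i), integrate the case $m=1$ of Theorem \ref{thm:main} along $[A_u,A_v]$ and use \eqref{AuAv}.

For (ii), an optimal control exists, and it is an extremal by Lemma \ref{lem:taylor}. If $u^*$ is any extremal, the strong convexity of $h$ gives, for $v\in\U$,
$$h(v)+v\,\Gamma^{u^*}\ge h(u^*)+u^*\Gamma^{u^*}+\frac\alpha2(v-u^*)^2\quad\text{a.e. in }\omega .$$
By \eqref{taylor}, $J(v)-J(u^*)\ge(\frac\alpha2-C_0\sqrt T)\|v-u^*\|_{L^2}^2$. All the assertions follow.
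\end{proof}

\section{A Brownian clock: sharpness of both exponents}

We first describe the mechanism. A particle travels at unit speed around a ring of length of order $L$. Once in each lap, a trap holds it for a random time of order $\sqrt L$, which is comparable to the fluctuation of the lap time due to the Brownian noise. The position on the ring therefore remains predictable for a number of laps of order $L$, that is, up to a time $T$ of order $L^2$. A control of size $\epsilon$ changes the mean holding time by about $\epsilon\sqrt L$, and so it shifts the final position by about $\epsilon L^{3/2}$. This is a full turn when $\epsilon$ is of order $L^{-1/2}$, that is, of order $T^{-1/4}$.

Let $d\ge2$ and assume (H1). Below, $L$ is large, and constants depend only on $d,K,\omega,M_0$.

\paragraph{Two auxiliary diffusions.}
Put $H=\frac14\log L$, so that $e^{2H}=\sqrt L$. Let $\beta:\R\to[-1,1]$ be smooth and $2\pi L$-periodic, with transition profiles independent of $L$, such that
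$$\beta=0\ \text{on }[-1,1],\qquad\beta=-1\ \text{on }[2,H],\qquad\beta=1\ \text{outside }\mathcal T:=[-2,H+1]+2\pi L\Z .$$
Let $dY=\beta(Y)\,dt+dW$, with $Y_0$ uniform on $[-1,0]$.

Fix two smooth, odd, nondecreasing functions $\varphi$ and $\beta_\perp$ such that
$$\varphi(s)=s\ \text{on }[0,1],\quad\varphi=2\ \text{on }[3,\infty),\qquad\beta_\perp=0\ \text{on }[0,1],\quad\beta_\perp=1\ \text{on }[2,\infty).$$
On $\R^{d-1}$, consider the generator
$$\mathcal M=\mathcal M_1+e^{2\varphi(z_1/L)}\sum_{n=2}^{d-1}\mathcal M_n,\qquad\mathcal M_n=\tfrac12\partial_{z_n}^2-\beta_\perp(z_n)\partial_{z_n}.$$
It is symmetric with respect to the probability measure $\varpi$ whose density is proportional to $\prod_n\exp(-2\int_0^{z_n}\beta_\perp)$. This product of log-concave measures satisfies a Poincar\'e inequality \cite[Chapter 4]{BGL}. Since $e^{2\varphi}\ge e^{-4}$, the spectral gap of $\mathcal M$ is bounded below independently of $L$.

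Let $Z$ be the stationary diffusion with generator $\mathcal M$, independent of $(Y_0,W)$. The measure $\varpi$ has exponential tails, and the oscillation of $Z$ over a unit interval has Gaussian tails. Therefore
\begin{equation}\label{exit}
\PP\Big(\sup_{t\le T}|Z_t|_\infty\ge L\Big)\le CTe^{-cL}.
\end{equation}

\paragraph{The coefficients.}
The function $S1_\omega$ is continuous, and it is positive at some point $x_*$. Let $\bar s=M_0\|K\|_{L^1}$, so that $0\le Su\le\bar s$ for $u\in\U$. Fix a smooth $\eta\ge0$, supported in $B(x_*,1/4)$, with $\eta(x_*)>0$ and $\|\eta(x)\varphi(s/\bar s)\|_{C_b^3}\le1$. Place the origin so that $x_*=(L,0,\dots,0)$. Define $x=\Xi(y,z)$ by
$$x_1+\ii x_2=Le^{(z_1+\ii y)/L},\qquad(x_3,\dots,x_d)=(z_2,\dots,z_{d-1}).$$
Write $r=|x_1+\ii x_2|$, and call $\Xi(\R\times(-L,L)^{d-1})$ the tube. Set
$$\sigma(x,s)=\frac{e^{\varphi(\log(r/L))}}{\sqrt{1+\eta(x)\varphi(s/\bar s)}}\,\mathrm{Id}.$$
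Let $b(x)$ be the image under $\Xi$ of the first-order part of $\beta(y)\partial_y+\mathcal M$, multiplied by a smooth cutoff that equals $1$ in the tube and vanishes for $|z|_\infty\ge2L$. These coefficients are smooth on $\R^d$. They satisfy (H2) with a constant $\Lambda_d$ that depends only on $d$. Let $\rho_0$ be the density of $\Xi(Y_0,Z_0)$ conditioned on $|Z_0|_\infty<L$. It is bounded, so (H3) holds.

In the coordinates $(y,z)$,
$$(r/L)^2\Delta=\partial_y^2+\partial_{z_1}^2+e^{2z_1/L}\sum_{n\ge2}\partial_{z_n}^2 .$$
Moreover, $b=0$ on the support of $\eta$. Consequently, in the tube,
\begin{equation}\label{timechange}
A_u=\frac1{1+f_u}\Big(\tfrac12\partial_y^2+\beta(y)\partial_y+\mathcal M\Big),\qquad f_u=\frac{(\eta\,Su)\circ\Xi}{\bar s}\in[0,1].
\end{equation}
Thus each control acts as a time change of $(Y,Z)$.

Let $\Psi(y)=-2\int_0^y\beta$. For a continuous $2\pi L$-periodic function $f\ge0$, define
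$$\mathcal G(y)=2\int_y^\infty e^{\Psi(y')-\Psi(y)}\,dy',\qquad m_f=\frac1{2\pi L}\int_{-\pi L}^{\pi L}f\,\mathcal G\,dy .$$

\begin{lemma}\label{lem:1d}
We have $\mathcal G\ge c\sqrt L$ on $[-1,1]$. If $0\le f\le2$ and $f$ vanishes outside $\mathcal T$, then $m_f\le CL^{-1/2}$ and, for $T\ge L$,
$$\E\Big|\int_0^tf(Y_s)\,ds-m_fY_t\Big|\le C\sqrt T,\qquad0\le t\le T .$$
\end{lemma}

\begin{proof}
For any continuous periodic $f\ge0$, put
$$\mathcal Hf(y)=2\int_{-\infty}^ye^{\Psi(y)-\Psi(y')}f(y')\,dy',\qquad\psi_f(y)=\int_0^y\mathcal Hf .$$
Then $\frac12\psi_f''+\beta\psi_f'=f$. The function $\mathcal Hf$ is nonnegative and periodic, and its mean is $m_f$ by Fubini's theorem. Hence
\begin{equation}\label{ito}
|\psi_f(y)-m_fy|\le2\pi L\,m_f,\qquad\int_0^tf(Y_s)\,ds=\psi_f(Y_t)-\psi_f(Y_0)-\int_0^t\mathcal Hf(Y_s)\,dW_s .
\end{equation}

Up to a bounded error, $\Psi(y)$ equals $-2y$ on $[-\pi L,0]$, $2y$ on $[0,H]$, and $4H-2y$ on $[H,\pi L]$. Over a period it decreases by $4\pi L-4H+O(1)$. Integrating the exponentials, we obtain $\mathcal G\ge ce^{2H}$ on $[-1,1]$ and, for $|y|\le\pi L$,
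$$\mathcal G(y)\le C\big(1+\sqrt L\,e^{-2|y|}\big),\qquad\mathcal H1(y)\le C\big(1+\sqrt L\,e^{-2|y-H|}\big).$$
Let $F=(\mathcal H1)^2$. Since $\int_\R e^{-4|y-H|-2|y|}\,dy\le e^{-2H}=L^{-1/2}$, these bounds give $m_F\le C$. Applying \eqref{ito} to $F$ and using $|\beta|\le1$, we get
$$\E\int_0^TF(Y_s)\,ds\le C(\E|Y_T|+L)\le CT .$$

Now let $f$ be as in the statement. Then $2\pi L\,m_f\le C(H+\sqrt L)\le C\sqrt L$, and $(\mathcal Hf)^2\le4F$. The conclusion follows from \eqref{ito} and It\^o's isometry.
\end{proof}

Fix $\delta=1/20$ and write $u_s=sM_01_\omega$ for $0\le s\le1$. Choose $\chi\in C_c^\infty(\{r>0\})$ with $0\le\chi\le1$ and $\chi=1$ in the tube. Let $\mathsf e(x)=\chi(x)(x_1+\ii x_2)/r$.

\begin{lemma}\label{lem:phase}
There are positive constants $R,T_0,c_1$ with the following property. If $T\ge T_0$ and $L=R\sqrt T$, there is a weakly continuous function $\Theta:\U\to\R$ such that
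\begin{align}
\E\big|\mathsf e(X^u(T))-e^{\ii\Theta(u)}\big|&\le\delta&&\text{for all }u\in\U,\label{phase}\\
\Theta(0)-\Theta(u_s)&\ge c_1T^{1/4}s&&\text{for }0\le s\le1.\label{speed}
\end{align}
\end{lemma}

\begin{proof}
Assume $T\ge L$. In this proof, $O(\sqrt T)$ denotes a random variable whose $L^1$ norm is at most $C\sqrt T$, uniformly in $u$, $L$ and the deterministic time $t\le T$.

Put $\bar f_u(y)=\int f_u(y,z)\,\varpi(dz)$, $m(u)=m_{\bar f_u}$ and $m_*=m_{1-\beta}$. The functional $m$ is linear and bounded on $L^2(\omega)$. The product $\eta\,Su_1$ is bounded below on a fixed ball around $x_*$, so $\int_{-1}^1\bar f_{u_1}\,dy\ge c$. Lemma \ref{lem:1d} therefore gives
\begin{equation}\label{means}
0\le m_*,\,m(u)\le CL^{-1/2},\qquad m(u_1)\ge cL^{-1/2}.
\end{equation}
Since $Y_t=Y_0+t-\int_0^t(1-\beta(Y_s))\,ds+W_t$, the same lemma shows that
\begin{equation}\label{Y}
(1+m_*)Y_t=t+O(\sqrt T).
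\end{equation}

Conditionally on $Y$, the variables $f_u(Y_s,Z_s)-\bar f_u(Y_s)$ are centred. By the spectral gap, their covariance at times $s,s'$ is at most $e^{-c|s-s'|}$ in absolute value. Their integral over $[0,t]$ is thus $O(\sqrt T)$. Using Lemma \ref{lem:1d} for $\bar f_u$, and then \eqref{Y}, we obtain
$$\mathcal C_u(t):=\int_0^t\big(1+f_u(Y_s,Z_s)\big)\,ds=\frac{1+m_*+m(u)}{1+m_*}\,t+O(\sqrt T).$$
Let $\varsigma=\mathcal C_u^{-1}(T)$ and $t_u=T(1+m_*)/(1+m_*+m(u))$. Both are at most $T$. Because $\mathcal C_u'\ge1$, we have $|\varsigma-t_u|\le|T-\mathcal C_u(t_u)|=O(\sqrt T)$. Also $|Y_\varsigma-Y_{t_u}|\le|\varsigma-t_u|+2\sup_{t\le T}|W_t|$. It follows from \eqref{Y} that
$$\E\Big|\frac{Y_\varsigma}L-\Theta(u)\Big|\le\frac{C\sqrt T}L,\qquad\text{where}\quad\Theta(u):=\frac T{L\,(1+m_*+m(u))}.$$

By \eqref{timechange} and uniqueness in law up to the exit from the tube, $X^u$ can be coupled with $(Y,Z)$ so that $X^u(T)=\Xi(Y_\varsigma,Z_\varsigma)$ outside the event in \eqref{exit}. The left side of \eqref{phase} is therefore at most $C\sqrt T/L+CTe^{-cL}$. Take $L=R\sqrt T$, and choose first $R$ and then $T_0\ge R^2$ large. This proves \eqref{phase}. Finally, \eqref{means} gives $\Theta(0)-\Theta(u_s)\ge c\,s\,TL^{-3/2}$, which is \eqref{speed}.
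\end{proof}

\begin{theorem}\label{thm:example}
Let $d\ge2$ and assume \textup{(H1)}. There are positive constants $c,C,T_1$, depending only on $d,K,\omega,M_0$, with the following property. For each $T\ge T_1$ there are smooth coefficients $b=b(x)$ and $\sigma=\tilde\sigma(x,s)\,\mathrm{Id}$ satisfying \textup{(H2)} with $\Lambda=\Lambda_d$, and a density $\rho_0$ satisfying \textup{(H3)}, such that:
\begin{itemize}
\item[\rm(i)] Some $v\in\U$ satisfies $\|v\|_{L^\infty}\le CT^{-1/4}$ and $\|\rho^v(T)-\rho^{0}(T)\|_{L^1}\ge19/10$, where $\rho^0$ is the state of the zero control.
\item[\rm(ii)] Let $0<\alpha\le c\sqrt T$, $h(s)=\frac\alpha2s^2$ and $G=0$. There is $G_T\in C_c^\infty(\R^d)$, with $0\le G_T\le1$, for which \textup{(P)} has
\begin{itemize}
\item[\rm(a)] at least two optimal controls, of cost at most $1/10$;
\item[\rm(b)] at least $c\,T^{1/4}/\sqrt{1+\alpha}$ local minimizers;
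\item[\rm(c)] an extremal of cost at least $9/10$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
We use the data constructed above, with $L$ as in Lemma \ref{lem:phase}.

(i) By \eqref{speed} and continuity, there is $s\le\pi/(c_1T^{1/4})$ such that $\Theta(u_s)=\Theta(0)-\pi$. Testing with $\mathsf e$ and using \eqref{phase}, we get $\|\rho^{u_s}(T)-\rho^0(T)\|_{L^1}\ge2-2\delta$.

(ii) For $\vartheta\in\R$, take $G_T=\frac12\big(\chi-\re(e^{-\ii\vartheta}\mathsf e)\big)$, and let $J_\vartheta$ be the corresponding cost. Since $\chi=|\mathsf e|$, \eqref{phase} gives
\begin{equation}\label{landscape}
\Big|J_\vartheta(u)-\frac{1-\cos(\Theta(u)-\vartheta)}2-\frac\alpha2\|u\|_{L^2}^2\Big|\le\delta\quad\text{for all }u\in\U .
\end{equation}
Let $n=\lfloor c_2T^{1/4}/\sqrt{1+\alpha}\rfloor$ and $s_*=2\pi n/(c_1T^{1/4})$. For a small constant $c_2$, we have $s_*\le1$ and $\frac\alpha2\|u_{s_*}\|_{L^2}^2\le\delta$. For small $c$ and large $T_1$, we also have $n\ge2$.

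As $s$ runs over $[0,s_*]$, $\Theta(u_s)$ covers a closed interval of length $2\pi n$. Therefore, for each $\vartheta$ there are at least $n$ integers $k$ such that
\begin{equation}\label{wells}
\Theta(u)=\vartheta+2\pi k\quad\text{and}\quad J_\vartheta(u)\le2\delta\qquad\text{for some }u\in\U .
\end{equation}

(a) By \eqref{wells}, $\min J_\vartheta\le2\delta$. By \eqref{landscape}, every optimal control then satisfies $\cos(\Theta(u)-\vartheta)>0$. Suppose that the optimal control $u^\vartheta$ were unique for every $\vartheta$. The set $\U$ is weakly compact, $J_\vartheta$ is weakly lower semicontinuous by \eqref{weakcont}, and $|J_\vartheta-J_{\vartheta'}|\le|\vartheta-\vartheta'|$. So $\vartheta\mapsto u^\vartheta$ would be weakly continuous and $2\pi$-periodic. The continuous function $\Theta(u^\vartheta)-\vartheta$ would then decrease by $2\pi$ over a period while its cosine stays positive, which is impossible. Fix a value of $\vartheta$ with at least two optimal controls, and write $J=J_\vartheta$.

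(b) The sets $\U_k=\{u\in\U:|\Theta(u)-\vartheta-2\pi k|\le\pi/2\}$ are disjoint and weakly compact. For each $k$ as in \eqref{wells}, $J$ attains on $\U_k$ a minimum that is at most $2\delta$. Where $|\Theta(u)-\vartheta-2\pi k|=\pi/2$, we have $J(u)\ge\frac12-\delta>2\delta$. Each of these minimizers is therefore a local minimizer on $\U$, and there are at least $n$ of them.

(c) Let $\Pi u=\min\{M_0,\max\{0,-\Gamma^u/\alpha\}\}$. The extremals are the fixed points of $\Pi$. By Lemma \ref{lem:taylor}, $\Pi$ maps weakly convergent sequences to strongly convergent ones.

The control $\Pi u$ minimizes the strongly convex functional $v\mapsto\int_\omega(\Gamma^uv+\frac\alpha2v^2)\,dx$ on $\U$. Put $\mathcal Nu=u+\epsilon(\Pi u-u)$, with $0<\epsilon\le\min\{1,\alpha/(4C_0\sqrt T)\}$. Then \eqref{taylor} gives
\begin{equation}\label{descent}
J(\mathcal Nu)\le J(u)-\Big(\frac{\epsilon\alpha}2-C_0\sqrt T\epsilon^2\Big)\|\Pi u-u\|_{L^2}^2\le J(u)-\frac{\epsilon\alpha}4\|\Pi u-u\|_{L^2}^2 .
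\end{equation}

Let $\Sigma$ be the segment joining two local minimizers from (b) that lie in different sets $\U_k$. Its endpoints are extremals, so they are fixed by the continuous map $\mathcal N:\U\to\U$. For every $l$, the connected set $\mathcal N^l(\Sigma)$ thus contains a point where $\cos(\Theta-\vartheta)=-1$, and there $J\ge1-\delta$. The compact sets $\{u\in\Sigma:J(\mathcal N^lu)\ge1-\delta\}$ are nonempty, and they decrease with $l$ by \eqref{descent}. Take $u$ in their intersection and put $v_l=\mathcal N^lu$.

Then $J(v_l)\ge1-\delta$, and $\|\Pi v_l-v_l\|_{L^2}\to0$ by \eqref{descent}. Along a subsequence, $v_l\rightharpoonup\bar u$ and $\Pi v_l\to\Pi\bar u$ strongly. Hence $v_l\to\bar u=\Pi\bar u$ strongly. So $\bar u$ is an extremal with $J(\bar u)\ge1-\delta$.
\end{proof}

\section{Final comments and open questions}

For $d\ge2$ and $\kappa$ large enough, the exponent $m/4$ in Theorem \ref{thm:main} is optimal for every $m$. To see this, take $v$ from Theorem \ref{thm:example}(i) and $V=(A_v-A_0)/\|A_v-A_0\|_*$. The function $\theta\mapsto\langle\rho_0,e^{T(A_0+\theta V)}\mathsf e\rangle$ is bounded by $1$ on $[-\theta_0,\theta_0]$. It varies by more than $1$ on an interval of length $CT^{-1/4}$. For large $T$, the Landau--Kolmogorov inequality forces its $m$-th derivative to reach $c_mT^{m/4}$ in absolute value.

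The statements on stability hold for every nonnegative, nonzero $K\in W^{1,1}(\R^d)$ if controls are compared in $L^\infty(\omega)$. Indeed, \eqref{S} then holds with $\|v\|_{L^\infty}$ on the right. The proof of Theorem \ref{thm:example}(i) needs only that the functions $Su$ are nonnegative, bounded and Lipschitz, and that $S1_\omega\not\equiv0$. In particular, $T^{1/4}$ is the sharp order, for $d\ge2$, for the elliptic smoothing of \cite{ADP2} with controls supported in a bounded set.

Three cases remain open. For $d=1$ our upper bounds hold, but the line contains no ring, and we do not know the optimal orders. For time-dependent coefficients, the renewal and Fourier arguments of Section 2 are not available. Finally, \cite{ADP} allows non-integrable kernels in $W^{1,\ell}$ with $1<\ell\le2$. For these the perturbation is no longer summable, and it would be interesting to know whether the optimal exponent depends on $\ell$.

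\end{document}
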